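# The actual risk of local risk minimization: a square root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vapnik and Bottou proposed to select, at each test point, the function and the vicinity which minimize a bound on the local risk. This bound concerns an average over the vicinity, but the function is used only at the center. We determine the worst-case risk of the resulting predictions.

With locally constant classifiers, the limiting probability of error is at most $\sqrt{\kappa R^*}$, where $R^*$ is the Bayes risk and $\kappa$ solves an energy problem for the locality function. Both the square root and the constant are best possible. The same law holds in regression.

For the normal locality function in dimension $d$, we show that $\kappa$ has exact order $(2/\sqrt3)^d$. This also gives the exact order of the weak type (1,1) constant of the Gaussian maximal operator, uniformly over all measures.

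## 1 Introduction.

A local algorithm solves a new learning problem for every test pattern $x_0$. It weights the training examples by their proximity to $x_0$, fits a function, and reports the value of this function at $x_0$ (Bottou & Vapnik, 1992).

The theory of (Vapnik & Bottou, 1993) says how to choose the width of the vicinity. It bounds the *local risk*, which is the average loss in the vicinity, simultaneously for all functions and all widths. The principle of *local structural risk minimization* (LSRM) then selects the function and the width with the smallest bound.

The loss incurred, however, is the loss at the center of the vicinity. We call its expectation the *actual risk*. A simple example shows the difference. Let $x$ be uniform on $[0,1]$. Let the class be 1 on the left half, and be 1 with probability 0.4 on the right half. The constant 0 has local risk at least 0.4 in every vicinity, while the constant 1 has local risk 0.3 on the whole interval. Given these two functions, the principle answers 1 everywhere. Its actual risk is 0.3, and the Bayes risk is $R^*=0.2$.

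Thus LSRM is not consistent. Neither is the nearest neighbor rule, but for that rule we know how much can be lost: its limiting error is at most $2R^*$ (Cover & Hart, 1967). What is the corresponding inequality for LSRM?

Let $L_l$ be the probability of error of LSRM with constant classifiers and $l$ training examples. We prove that, for every distribution on $R^d\times\{0,1\}$,

$$\limsup_{l\to\infty}L_l\ \le\ \sqrt{\kappa R^*}. \tag{1}$$

The *overlap constant* $\kappa$ depends only on the locality function and the dimension, and no smaller number can replace it. To describe its size, put $\gamma_d=(2/\sqrt3)^d$. Let $\tau_d$ be the strict kissing number, the largest number of unit vectors with pairwise angles greater than $60^\circ$. Throughout, $c$ and $C$ denote positive absolute constants.

| Locality function | Overlap constant |
|---|---|
| hard threshold, $d=1$ | $\kappa=4$ |
| hard threshold | $\tau_d\le\kappa\le2\tau_d$ |
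| normal | $c\gamma_d\le\kappa\le C\gamma_d$ |
| any monotonic radial function of section 2 | $c\gamma_d\le\kappa\le2\tau_d$ |

With intervals on the line, the bound $2R^*$ of Cover and Hart thus becomes $2\sqrt{R^*}$. In high dimension, the Bayes risk and all the guaranteed risks can be exponentially small while the probability of error is exponentially close to 1.

To our knowledge, the actual risk of LSRM has not been determined before. Existing bounds at the test point use a prescribed vicinity, and pass to its center through smoothness assumptions (Basu et al., 2022; Banerjee & Sarkar, 2026). The localization results of (Zakai & Ritov, 2009) concern consistent methods. The adaptive rule of (Balsubramani et al., 2019) is consistent, but it stops at the first vicinity with a significant majority instead of minimizing the local risk.

The closest mathematical result is due to (Aldaz, 2021). The best weak type (1,1) constant of the centered maximal operator over balls, uniformly over measures, is $\tau_d$. That paper also records the estimates

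$$c\,d^{3/2}\gamma_d\le\tau_d\le2^{0.401d(1+o(1))},$$

which come from (Jenssen et al., 2018) and (Kabatiansky & Levenshtein, 1978). A Gaussian is a mixture of balls, so $\tau_d$ also bounds the Gaussian maximal operator, and we know of no better earlier bound. We show that the true order is $\gamma_d\approx2^{0.2075d}$. Since $\tau_d/\gamma_d\to\infty$, no estimate of kissing numbers can give this result.

Section 2 states the problem, and section 3 studies the overlap constant. Sections 4 and 5 treat pattern recognition and regression when the local risks are known exactly. Section 6 passes to finite samples and proves (1).

## 2 Local Risk and Actual Risk.

Examples $z=(x,y)$, with $x\in R^d$, are drawn from a distribution $F$. The function $f(x,\alpha)$, $\alpha\in\Lambda$, has loss $Q(z,\alpha)$ and global risk $R(\alpha)=\int Q\,dF$. We consider two problems.

- In *pattern recognition*, $y\in\{0,1\}$ and $Q$ indicates an error. The set $\Lambda$ is finite and contains the two constant classifiers, denoted $\alpha=0$ and $\alpha=1$.
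- In *regression*, $y\in[0,1]$, the functions are the constants $\alpha\in[0,1]$, and $Q=(y-\alpha)^2$.

In both cases we put $p(x)=\min_\alpha E[Q(z,\alpha)\mid x]$. The Bayes risk is $R^*=\int p\,dF$.

Vapnik and Bottou recommend monotonic radial locality functions. We take

$$K(x,x_0,\beta)=\phi(|x-x_0|/\beta),\qquad\beta>0, \tag{2}$$

where $\phi\ge0$ is nonincreasing and left continuous, $\phi(0)=\phi(0+)=1$, and $\int\phi(|x|)\,dx<\infty$. Up to a renaming of $\beta$, their two examples are the *hard threshold* $\phi=1_{[0,1]}$ and the *normal* function $\phi(s)=e^{-s^2}$.

For $x_0$ in the support of the inputs, the norm $\|K(x_0,\beta)\|=\int K(x,x_0,\beta)\,dF$ is positive, and the local risk is

$$R(\alpha,\beta,x_0)=\int Q(z,\alpha)\frac{K(x,x_0,\beta)}{\|K(x_0,\beta)\|}\,dF(z). \tag{3}$$

A *selection* is a measurable map $x\mapsto(\alpha(x),\beta(x))$. Its local risk and its actual risk are

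$$g(x)=R(\alpha(x),\beta(x),x),\qquad L=\int Q(z,\alpha(x))\,dF(z). \tag{4}$$

The infimum of (3) need not be attained. We therefore call a selection *$\xi$-optimal* if $g(x)\le\inf_{\alpha,\beta}R(\alpha,\beta,x)+\xi$ almost everywhere. Let $L^*$ be the limit, as $\xi\to0$, of the supremum of $L$ over the $\xi$-optimal selections. The lower bounds in our theorems hold for every $\xi$-optimal selection with $\xi$ small, so they do not depend on the treatment of ties.

The following fact is classical (cf. Greblicki et al., 1984).

**Lemma 1.** Let $\psi(x)$ be bounded and measurable. For almost every $x_0$, the average of $\psi$ with weights $K(x,x_0,\beta)\,dF$ tends to $\psi(x_0)$ as $\beta\to0$.

Indeed, the differentiation theorems for Radon measures (Mattila, 1995, chapter 2) give two properties at almost every $x_0$. The averages of $\psi$ over small closed balls centered at $x_0$ tend to $\psi(x_0)$, and $\liminf_{\beta\to0}\beta^{-d}\|K(x_0,\beta)\|>0$. Now $K=\int_0^11\{K\ge v\}\,dv$ is a mixture of closed balls centered at $x_0$. For fixed $s>0$, those of radius at least $s$ have total weight $\phi(s/\beta)$. This is $o(\beta^d)$, because $\phi$ is monotonic and $\phi(|x|)$ is integrable. The lemma follows.

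Apply Lemma 1 to $E[y\mid x]$ and $E[y^2\mid x]$. In both problems, every $\xi$-optimal selection then satisfies

$$g(x)\le p(x)+\xi\quad\text{almost everywhere.} \tag{5}$$

## 3 The Overlap Constant.

A vicinity can have a small local risk because it reaches a heavy, noiseless cluster far from its center. The next definition measures how many vicinities can reach the same cluster while giving little weight to each other's centers.

**Definition 1.** A *configuration* is a random pair $(X,B)\in R^d\times(0,\infty)$ such that $K(0,X,B)>0$ almost surely. Its *energy* is

$$I=E\,\frac{K(X',X,B)}{K(0,X,B)}, \tag{6}$$

where $X'$ is a copy of $X$, independent of $(X,B)$. The *overlap constant* is $\kappa=1/\inf I$.

The choice $X=0$ shows that $\kappa\ge1$. For a configuration with finitely many atoms $(x_i,\beta_i)$, of masses $m_i>0$, we write

$$H_{ij}=\frac{K(x_j,x_i,\beta_i)}{K(0,x_i,\beta_i)},\qquad u_i=\sum_jm_jH_{ij},\qquad I=\sum_im_iu_i. \tag{7}$$

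**Definition 2.** A finite configuration is *regular* if the points $x_i$ are distinct and nonzero, and

$$\sum_jm_j(H_{ij}+H_{ji})=2I\quad\text{for every }i. \tag{8}$$

**Lemma 2.** The infimum of the energy over regular configurations is $1/\kappa$.

**Theorem 1.** Every locality function (2) satisfies $c\gamma_d\le\kappa\le2\tau_d$. For the hard threshold, $\kappa\ge\tau_d$, and $\kappa=4$ when $d=1$.

Appendix 1 contains the proofs of these two statements. The normal function attains the lower bound, up to a constant factor.

**Theorem 2.** For the normal locality function, $\kappa\le C\gamma_d$.

The proof is given in Appendix 2. Its difficulty is that every atom has its own width, and that the widths may range over arbitrarily many scales.

We now replace the single cluster of Definition 1 by an arbitrary measure. Let $m$ be a finite measure, of total mass $|m|$, on a space $\Omega$. Let each $\omega\in\Omega$ carry, measurably, a center $x(\omega)$ and a width $\beta(\omega)$. For a finite measure $\nu$ on $R^d$, write

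$$K_\omega=K(\cdot,x(\omega),\beta(\omega)),\qquad K_\omega\nu=\int K_\omega\,d\nu,\qquad K_\omega m=\int K_\omega(x(\omega'))\,dm(\omega').$$

Let $o\in R^d$ be a point such that $K_\omega(o)>0$ for $m$-almost every $\omega$. After a translation and a normalization, Definition 1 gives

$$|m|^2\le\kappa\int\frac{K_\omega m}{K_\omega(o)}\,dm(\omega). \tag{9}$$

**Theorem 3.** If $K_\omega\nu>0$ for $m$-almost every $\omega$, then

$$|m|^2\le\kappa\,|\nu|\int\frac{K_\omega m}{K_\omega\nu}\,dm(\omega). \tag{10}$$

To prove this, define for each $o\in R^d$ the measure

$$dm_o(\omega)=\frac{K_\omega(o)}{K_\omega\nu}\,dm(\omega).$$

Then $\int m_o\,d\nu(o)=m$. In particular, $m_o$ is finite for $\nu$-almost every $o$. When we apply (9) to $m_o$, the factor $K_\omega(o)$ cancels:

$$|m_o|^2\le\kappa\int\frac{K_\omega m_o}{K_\omega\nu}\,dm(\omega).$$

Integration with respect to $\nu$ turns $K_\omega m_o$ into $K_\omega m$. The Cauchy–Schwarz inequality gives $|m|^2\le|\nu|\int|m_o|^2\,d\nu(o)$, and (10) follows.

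A first consequence concerns maximal functions. For finite measures $\mu,\nu$ on $R^d$, and $x$ in the support of $\mu$, let

$$M(x)=\sup_{\beta>0}\frac{\int K(x',x,\beta)\,d\nu(x')}{\int K(x',x,\beta)\,d\mu(x')}.$$

**Theorem 4.** Let $W$ be the smallest constant such that

$$\mu\{M>t\}\le W|\nu|/t \tag{11}$$

for all $\mu$, $\nu$ and $t>0$. Then $\kappa/2\le W\le\kappa$. For the normal locality function, therefore, $c\gamma_d\le W\le C\gamma_d$.

Both integrals are right continuous in $\beta$, so rational widths suffice. On the set $\{M>t\}$ we can thus choose measurably a width at which the ratio exceeds $t$. Let $m$ be the restriction of $\mu$ to this set. The integrand in (10) is at most $1/t$, whence $W\le\kappa$.

Conversely, take a regular configuration, and let $\mu=\sum m_i\delta_{x_i}$ and $\nu=\delta_0$. By (8), $M(x_i)\ge1/u_i\ge1/(2I)$ for every $i$. Hence $W\ge1/(2I)$, and Lemma 2 completes the proof.

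## 4 Bounds for the Actual Risk in Pattern Recognition.

The set of classifiers enters the bounds through the number

$$A=\sum_{a\in\Lambda}(1-R(a)).$$

The two constants together contribute 1. Thus $A\le|\Lambda|-1$, and $A=1$ when $\Lambda$ contains only the constants.

Consider a probability space carrying an example $z\sim F$ and a pair $(\alpha,\beta)$, with any dependence between them. Put $g=R(\alpha,\beta,x)$. Let $S$ be an event on which $Q(z,\alpha)=1$ and $g<1$.

Fix $a\in\Lambda$. Let $m$ be the probability restricted to $S\cap\{\alpha=a\}$, and let $\nu(\cdot)=P\{x\in\cdot\,,\ Q(z,a)=0\}$. Then $|\nu|=1-R(a)$. Since $m$ charges only errors of $a$, we have, $m$-almost everywhere,

$$K_\omega m\le g\,\|K(x,\beta)\|,\qquad K_\omega\nu=(1-g)\,\|K(x,\beta)\|>0.$$

Theorem 3 gives

$$P(S,\ \alpha=a)^2\le\kappa\,(1-R(a))\,E\Big[\frac g{1-g};\ S,\ \alpha=a\Big].$$

Take square roots, sum over $a$, and use the Cauchy–Schwarz inequality:

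$$P(S)^2\le\kappa A\,E\Big[\frac g{1-g};\ S\Big]. \tag{12}$$

Now take a $\xi$-optimal selection with $\xi<1/2$, and let $S$ be the event of an error. Given $x$, any answer is wrong with probability at most $1-p(x)$. By (5) and (12),

$$L^2\le\kappa A\int\frac{(p+\xi)(1-p)}{1-p-\xi}\,dF. \tag{13}$$

Since $p\le1/2$, the integral tends to $R^*$ as $\xi\to0$. We have proved the upper half of the law.

**Theorem 5.** For every distribution, $L^*\le\sqrt{\kappa AR^*}$.

For the lower half, let $\Lambda$ consist of the two constants. We test the principle on a heavy atom surrounded by light ones, a device also used for maximal functions in (Aldaz, 2021). Call an atom $x_i$ *misled* if $p_i=P(y=1\mid x_i)\le1/2$ and

$$R(0,\beta,x_i)\ge p_i\ \text{ for all }\beta,\qquad R(1,\beta,x_i)<p_i\ \text{ for some }\beta. \tag{14}$$

At a misled atom, every $\xi$-optimal selection with small $\xi$ answers 1, and errs with probability $1-p_i$.

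Take a regular configuration with $n$ atoms. Give mass $\epsilon m_i$ to the point $x_i$. Give mass $b>0$ to the origin, with class always 1. Put any remaining mass at other points whose class is always 1. The class 0 then occurs only at the points $x_j$, and $\|K(x_i,\beta_i)\|>bK(0,x_i,\beta_i)$. Therefore

$$R(1,\beta_i,x_i)<\epsilon u_i/b. \tag{15}$$

We use this construction in two ways.

*First construction.* Let $b=1-(n+1)\epsilon$ and $p_i=\epsilon u_i/b$, with $\epsilon$ so small that $b>0$ and all $p_i\le1/2$. For each $i$, choose a point $s_i\ne x_i$ which is closer to $x_i$ than any other $x_j$ is. Give it mass $\epsilon$ and class 1.

Consider any vicinity centered at $x_i$. Apart from the atom $x_i$, the class 0 has weight at most $\epsilon K(s_i,x_i,\beta)$, and the class 1 has at least this weight. So $R(0,\beta,x_i)$ is a convex combination of $p_i$ and a number not smaller than $1/2$. Together with (15), this shows that every $x_i$ is misled. Hence

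$$R^*=\epsilon^2I/b,\qquad L^*\ge\epsilon(1-\max_ip_i).$$

As $\epsilon\to0$, the risk $R^*$ passes through all small positive values, and $\liminf (L^*)^2/R^*\ge1/I$. By Lemma 2, $1/I$ can be taken arbitrarily close to $\kappa$.

*Second construction.* Choose the configuration with $I\le3/(2\kappa)$, so that $u_i\le3/\kappa$ by (8). Let $b=1-\epsilon$, and give all the $p_i$ the common value

$$\bar p=\frac{3\epsilon}{\kappa(1-\epsilon)}.$$

Suppose $\bar p\le1/2$. The class 1 has conditional probability at least $\bar p$ everywhere, so (14) holds again. Thus $R^*=\epsilon\bar p$ and $L^*\ge\epsilon(1-\bar p)$. The choices $\epsilon=\frac17\min(1,\sqrt{\kappa r})$ and $\epsilon=1-\kappa^{-1/2}$ give the last two parts of the following theorem.

**Theorem 6.** Let $\Lambda$ consist of the two constants. For every locality function (2), there are distributions of finite support with the following properties.

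1. For any $\kappa'\in(0,\kappa)$ and any sufficiently small $r>0$: $\ R^*=r$ and $L^*\ge\sqrt{\kappa'r}$.
2. For any $r>0$: $\ R^*\le r$ and $L^*\ge\frac1{14}\min(1,\sqrt{\kappa r})$.
3. If $\kappa\ge36$: the Bayes risk, and the infimum of the local risk at every atom, are at most $3/\sqrt\kappa$, while $L^*\ge1-4/\sqrt\kappa$.

Part 1 shows that the constant in Theorem 5 is exact for constant classifiers. Part 2 shows that the order is right uniformly in $r$ and $d$.

The factor $A$ cannot be replaced by a function of the VC-dimension. Let $x$ be uniform on a circle, let $y=0$, and use linear classifiers. The closed half-plane which touches the circle only at $x_0$ has local risk zero, and misclassifies $x_0$.

Nor can linear classifiers escape the square root by a better treatment of ties. Put mass $\epsilon<1/2$ at the origin, with $P(y=1\mid0)=\epsilon$. Divide the rest equally between two opposite points of class 1. A linear classifier which answers 0 at the origin errs on one of these points, so its local risk at the origin is at least $\epsilon$. The local risk of the constant 1 tends to $\epsilon(1-\epsilon)$ as $\beta\to\infty$. The answer at the origin is therefore 1, and $L\ge\epsilon(1-\epsilon)$ although $R^*=\epsilon^2$.

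## 5 Bounds for the Actual Risk in Regression Estimation.

The set of functions is now infinite, and we cannot treat its elements one by one. Instead, we let two vicinities interact only through examples on which both constants are accurate.

Take a selection with $\int g\,dF\le r$, where $0<r\le1$, and put

$$\Delta(z)=|y-\alpha(x)|,\qquad w(z,z')=\frac{K(x',x,\beta(x))}{\|K(x,\beta(x))\|}.$$

Fix $\epsilon,V>0$, and let $v(z)$ be a function with $0\le v\le\min\{V,(\Delta-2\epsilon)_+^2\}$. For each example $z''$, define the measure

$$dm_{z''}(z)=w(z,z'')\,v(z)\,1\{|y''-\alpha(x)|\le\epsilon\}\,dF(z).$$

By Chebyshev's inequality,

$$\int|m_{z''}|\,dF(z'')\ge\int v\,(1-g/\epsilon^2)\,dF\ge Ev-Vr/\epsilon^2.$$

If $z$ and $z'$ both satisfy the indicator in $m_{z''}$, then $|\alpha(x)-\alpha(x')|\le2\epsilon$, and so $v(z')\le(y'-\alpha(x))^2$. Inequality (9) at the point $x''$ therefore gives

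$$|m_{z''}|^2\le\kappa V\iint w(z,z')\,w(z',z'')\,(y'-\alpha(x))^2\,dF(z)\,dF(z').$$

The integral of the right hand side over $z''$ equals $\kappa V\int g\,dF$. By the Cauchy–Schwarz inequality,

$$Ev\le\sqrt{\kappa Vr}+Vr/\epsilon^2. \tag{16}$$

First take $v=\epsilon^21\{\Delta\ge3\epsilon\}$ and $V=\epsilon^2$. With $a=\sqrt{\kappa r}/\epsilon$, we get $P\{\Delta\ge3\epsilon\}\le\min(1,a+a^2)\le2a$. Hence $P\{\Delta\ge s\}\le6\sqrt{\kappa r}/s$ for all $s>0$.

Next take $v=(\Delta-2\epsilon)_+^2$ and $V=1$, with $2\epsilon=r^{1/6}$. Then $Ev\le\sqrt{\kappa r}+4r^{2/3}$, and the tail bound gives

$$E[\Delta^2-v]=\int_0^12\min(s,2\epsilon)\,P\{\Delta\ge s\}\,ds\le\sqrt{\kappa r}\;r^{1/6}\Big(12+2\ln\frac1r\Big).$$

Since $L=E\Delta^2$ and $\kappa\ge1$,

$$L\le\sqrt{\kappa r}\,\Big(1+r^{1/6}\big(16+2\ln\tfrac1r\big)\Big). \tag{17}$$

For a $\xi$-optimal selection, (5) allows us to take $r=R^*+\xi$.

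The leading term cannot be improved. Take the first construction of section 4, and let $q$ be the proportion of class 1 in a vicinity of $x_i$. The local quadratic risk of $\alpha$ is $q(1-q)+(\alpha-q)^2$. By (14), $q\ge p_i$ for all widths, and $q>1-p_i$ for some width.

For small $\xi$, a $\xi$-optimal pair thus has local risk below $p_i(1-p_i)$. This forces $q>1-p_i$ and $|\alpha-q|<\sqrt{p_i}$. As $\epsilon\to0$, we obtain $L^*\ge(1-o(1))\epsilon$, while $R^*=\sum_i\epsilon m_ip_i(1-p_i)\sim\epsilon^2I$.

**Theorem 7.** In regression, $L^*$ is at most the right hand side of (17) with $r=R^*$, and $L^*=0$ if $R^*=0$. The supremum of $L^*$ over the distributions with $R^*=r$ is $(1+o(1))\sqrt{\kappa r}$ as $r\to0$.

## 6 The Risk of Local Structural Risk Minimization.

We return to pattern recognition, now with a training set $z_1,\dots,z_l$ and an independent test example $z_0$. Put

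$$\mathcal E=\frac1l\sum_{i=1}^lQ(z_i,\alpha)K(x_i,x_0,\beta),\qquad\mathcal N=\frac1l\sum_{i=1}^lK(x_i,x_0,\beta).$$

The guaranteed risk of (Vapnik & Bottou, 1993, inequality 37) has the form

$$\mathcal G=\frac{\mathcal E+\vartheta\big(1+\sqrt{1+4\mathcal E/\vartheta}\big)}{(\mathcal N-\zeta)_+}, \tag{18}$$

with $\mathcal G=\infty$ if the denominator vanishes. There, $\vartheta$ is of order $(\ln l)/l$ and depends on the element of the structure, and $\zeta$ is of order $\sqrt{(\ln l)/l}$. We assume only that $\vartheta\ge1/(2l)$, that $\zeta\ge0$, and that both tend to zero. By LSRM we mean any measurable rule which minimizes (18) to within $1/l$.

Consider first an arbitrary rule for choosing $(\alpha,\beta)$, and a function $t(x)$ with values in $[0,1)$. We use a leave-one-out argument. For each $i=0,\dots,l$, run the rule at the test point $x_i$ on the other $l$ examples, and denote the results by $\alpha_i,\beta_i,\mathcal G_i$. Let $S$ be the set of indices such that $Q(z_i,\alpha_i)=1$ and $\mathcal G_i\le t(x_i)$.

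Apply (12) to the uniform probability on $\{0,\dots,l\}$. The role of $F$ is played by the empirical distribution of all $l+1$ examples. For $i\in S$, the local risk under this distribution is

$$g_i=\frac{1+l\mathcal E}{1+l\mathcal N}\le\frac{\mathcal E+2\vartheta}{\mathcal N}\le\mathcal G_i\le t(x_i),$$

where $\mathcal E$ and $\mathcal N$ refer to the $i$-th run. Hence

$$\frac{|S|}{l+1}\le\Big(\frac{\kappa\hat A}{l+1}\sum_{i\in S}\frac{t(x_i)}{1-t(x_i)}\Big)^{1/2}.$$

Here $\hat A$ is the empirical value of $A$, so $E\hat A=A$. All the runs have the same distribution. Taking expectations and using the Cauchy–Schwarz inequality, we find

$$P\{0\in S\}^2\le\kappa A\,E\Big[\frac{t(x_0)}{1-t(x_0)};\ 0\in S\Big]. \tag{19}$$

With a constant $t$, this tells us what the guaranteed risk implies about the answer at the center.

**Theorem 8.** For every distribution, every sample size, every rule for choosing $(\alpha,\beta)$, and every $t\in[0,1)$,

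$$P\{f(x_0,\alpha)\ne y_0\ \text{ and }\ \mathcal G\le t\}\le\kappa A\,\frac t{1-t}.$$

Now let the rule be LSRM, and take $t(x)=p(x)+\xi$ with $0<\xi<1/2$. By Lemma 1, almost every $x_0$ admits a fixed pair $(\alpha,\beta)$ with $R(\alpha,\beta,x_0)<t(x_0)$. By the law of large numbers, the guaranteed risk of this pair converges to its local risk. The selected pair therefore satisfies $P\{\mathcal G>t(x_0)\}\to0$.

Given $x_0$ and the training set, an error has probability at most $1-p(x_0)$. So (19) bounds $\limsup L_l^2$ by the right hand side of (13), and we may let $\xi\to0$.

Conversely, take a distribution of Theorem 6. Its support is finite, so the empirical frequency of each atom $(x,y)$ is almost surely $1+o(1)$ times its probability. At a misled atom $x_i$, the constant 0 thus has

$$\mathcal G\ge\mathcal E/\mathcal N\ge(1-o(1))\,p_i,$$

uniformly in $\beta$. For the constant 1 and the width $\beta_i$, the guaranteed risk converges to a number smaller than $p_i$. Hence LSRM answers 1 at $x_i$ with probability tending to one.

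**Theorem 9.** For every distribution, the probability of error of LSRM satisfies

$$\limsup_{l\to\infty}L_l\le\sqrt{\kappa AR^*}.$$

When $\Lambda$ consists of the two constants, this is inequality (1), and the three lower bounds of Theorem 6 hold with $\liminf L_l$ in place of $L^*$.

The lower bounds use no information about the constants in $\vartheta$ and $\zeta$. Adjusting these constants cannot remove the square root.

## Appendix 1: Proofs of Lemma 2 and Theorem 1.

*Proof of Lemma 2.* We modify a configuration of finite energy in four steps. Each step increases the energy by an arbitrarily small amount at most.

1. Condition on the event $K(0,X,B)\ge\epsilon$, whose probability $\pi$ tends to 1 as $\epsilon\to0$. This multiplies the energy by at most $\pi^{-2}$. Then draw $n$ independent pairs. The expected energy of their empirical distribution exceeds the conditioned energy by at most $1/(n\epsilon)$. So we may assume that the configuration is finite.

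2. If several atoms have the same center, merge them and keep the width for which $u_i$ is smallest. This does not increase the energy, since $H_{ij}$ depends on $j$ only through $x_j$.

3. If $x_i=0$, then $H_{ii}=1$ and $H_{ji}=1$. Move this atom to a point $x\ne0$, give it the width $|x|^{1/2}$, and let $x\to0$. Then $H_{ii}\to1$, and $H_{ij}\to0$ for $j\ne i$. Moreover $\limsup H_{ji}\le1$, because $\phi$ is upper semicontinuous.

4. Minimize the energy over the masses, and discard the atoms of mass zero. At the minimum, the partial derivatives $\sum_jm_j(H_{ij}+H_{ji})$ are all equal. Their average with weights $m_i$ is $2I$, which proves (8).

*Upper bound of Theorem 1.* We use the cone argument of (Stone, 1977). Take a regular configuration, and join two atoms if the angle between their centers is at most $60^\circ$. If $i$ and $j$ are joined or equal, and $|x_j|\le|x_i|$, then $|x_i-x_j|\le|x_i|$ and so $H_{ij}\ge1$. Hence

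$$2I\ge\sum_{i,j}m_im_j\,1\{i,j\text{ joined or equal}\}.$$

By the theorem of (Motzkin & Straus, 1965), this sum is at least the reciprocal of the independence number of the graph. That number is at most $\tau_d$, so $\kappa\le2\tau_d$.

*The hard threshold.* Let $X$ be uniform on $\tau_d$ unit vectors with pairwise angles greater than $60^\circ$, and let $B=1$. Then $I=1/\tau_d$. For $d=1$, let $X$ be uniform on $\{\pm3^k:1\le k\le n\}$, and let $B=|X|$. Then $I=(n+1)/(4n)$. Since $\tau_1=2$, we obtain $\kappa=4$.

*Lower bound of Theorem 1.* Since $\kappa\ge1$, we may assume $d\ge4$. The function $s^{2d/3}\phi(s)$ is upper semicontinuous and tends to zero at $0$ and at infinity. It attains a positive maximum at some $s_0$, and

$$\phi(s)\le\phi(s_0)(s_0/s)^{2d/3}.$$

Let $X$ be uniform on the sphere of radius $s_0$, and let $B=1$. With $D=d-1$, the variable $T=|X-X'|^2/(4s_0^2)$ has the Beta$(D/2,D/2)$ distribution. Therefore

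$$I\le E(4T)^{-d/3}=2^{-2d/3}\,\frac{\Gamma(D/2-d/3)\,\Gamma(D)}{\Gamma(D/2)\,\Gamma(D-d/3)}.$$

This is finite for $d\ge4$, and by Stirling's formula it is asymptotic to $\sqrt{8/3}\,/\gamma_d$. Hence $\kappa\ge c\gamma_d$.

## Appendix 2: Proof of Theorem 2.

We combine two known devices. The first, from the weak maximum principle of potential theory (Landkof, 1972), is to look at the atom nearest to the origin. The second, due to (Yudin, 1993) after Delsarte, is to bound an energy from below by a positive definite polynomial.

The constant $\kappa$ does not decrease with the dimension, so we may assume $D=d-1\ge1$. Take a regular configuration. We must show that $\gamma_dI\ge c$. Put $b_i=|x_i|^2/\beta_i^2$, and let $t_{ij}$ be the cosine of the angle between $x_i$ and $x_j$. Then

$$H_{ij}=\exp\{b_i\,\rho\,(2t_{ij}-\rho)\},\qquad\rho=|x_j|/|x_i|. \tag{20}$$

*Step 1: remote atoms.* Let $x_{j_0}$ be a center of smallest norm $r_0$. Call the atom $i$ *remote* if $3b_ir_0/|x_i|\le d/7$. For $\rho\le1$ we have $\rho(2t-\rho)\ge-3\rho$. Since $\ln(2/\sqrt3)>1/7$, a remote atom satisfies

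$$H_{ij_0}\ge e^{-d/7}\ge1/\gamma_d.$$

By (8), $\sum_im_iH_{ij_0}\le2I$. The remote atoms thus have total mass at most $2\gamma_dI$.

*Step 2: grouping the other atoms.* Give the atom $i$ the level $k=\lceil\sqrt{3b_i}\,\rceil\ge1$. An atom of level $k$ which is not remote satisfies

$$r_0\le|x_i|<7k^2r_0/d.$$

Divide these atoms into groups in which the level is constant and the norms differ by a factor of at most $4/3$. Since $k/\sqrt d\le1+|k-\sqrt D|$, at most $C(1+|k-\sqrt D|)$ groups of level $k$ are needed.

*Step 3: a polynomial lower bound.* Let $i,j$ belong to one group of level $k$, with $|x_j|\le|x_i|$. Write $\rho=1-\delta$, where $0\le\delta\le1/4$, and put $s=2t_{ij}-1\in[-3,1]$. The identity

$$\rho(2t_{ij}-\rho)-s+\delta^2s^2=\delta(1-s)\big(1-\delta(1+s)\big)\ge0$$

shows that $\ln H_{ij}\ge b_i(s-s^2/16)$. On the other hand, for $-3<s\le1$,

$$3\ln(1+s/3)\le s-\frac{s^2}6+\frac{s^3}{27}\le s-\frac{s^2}8.$$

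By the definition of the level, $0\le k^2/3-b_i\le2k/3$. Therefore

$$\ln H_{ij}-k^2\ln(1+s/3)\ \ge\ -\frac23k|s|+\frac{k^2s^2}{48}\ \ge\ -\frac{16}3.$$

Let $P_q(t)=(2(1+t)/3)^q$. Since $1+s/3=2(1+t_{ij})/3$, all pairs in the group satisfy

$$H_{ij}+H_{ji}\ge e^{-6}P_{k^2}(t_{ij}).$$

This also holds for $s=-3$, where the right hand side vanishes.

The polynomial $P_q$ has nonnegative coefficients, so it defines a positive semidefinite kernel on the unit sphere. Let $\sigma$ be the uniform probability on the sphere, and let $J_q=\iint P_q\,d\sigma\,d\sigma$. By rotation invariance, every probability $\lambda$ on the sphere satisfies

$$\iint P_q\,d\lambda\,d\lambda-J_q=\iint P_q\,d(\lambda-\sigma)\,d(\lambda-\sigma)\ge0.$$

Apply this to the directions of the atoms in the group. If the group has mass $\bar m$, then

$$2I\ge e^{-6}J_{k^2}\,\bar m^2. \tag{21}$$

*Step 4: the integrals $J_q$.* Under $\sigma\otimes\sigma$, the variable $(1+t)/2$ has the Beta$(D/2,D/2)$ distribution. Hence

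$$J_D=\Big(\frac43\Big)^D\frac{\Gamma(3D/2)\,\Gamma(D)}{\Gamma(D/2)\,\Gamma(2D)},\qquad\frac{J_{q+1}}{J_q}=1+\frac{q-D}{3(q+D)}.$$

Stirling's formula gives $J_D\sim\sqrt{2/3}\,(\sqrt3/2)^D$, so $J_D\ge c/\gamma_d$ for all $D\ge1$.

For $q>D$, use $\ln(1+v)\ge v/2$ on $[0,1/3]$. For $q<D$, use $-\ln(1-v)\ge v$. Summing the logarithms of the ratios, we obtain respectively

$$\ln\frac{J_q}{J_D}\ge\frac{(q-D)(q-D-1)}{12(q+D)},\qquad\ln\frac{J_q}{J_D}\ge\frac{(D-q)^2}{12D}.$$

In all cases, with $q=k^2$,

$$\ln\frac{J_{k^2}}{J_D}\ \ge\ \frac{(k^2-D)^2}{12(k^2+D)}-\frac1{12}\ \ge\ \frac{(k-\sqrt D)^2-1}{12}.$$

*Step 5: summation.* By (21), a group of level $k$ has mass at most $C\sqrt{\gamma_dI}\,e^{-(k-\sqrt D)^2/24}$. The remote atoms and the groups together have mass 1, so

$$1\le2\gamma_dI+C\sqrt{\gamma_dI}\,\sum_{k\ge1}\big(1+|k-\sqrt D|\big)\,e^{-(k-\sqrt D)^2/24}.$$

The sum is bounded independently of $D$. Hence $\gamma_dI\ge c$, and Lemma 2 gives $\kappa\le C\gamma_d$.

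## References.

- [Aldaz, 2021] J. M. Aldaz, *Kissing numbers and the centered maximal operator*, Journal of Geometric Analysis 31. arXiv:1811.10478.
- [Balsubramani et al., 2019] A. Balsubramani, S. Dasgupta, Y. Freund, S. Moran, *An adaptive nearest neighbor rule for classification*, Advances in Neural Information Processing Systems 32.
- [Banerjee & Sarkar, 2026] B. Banerjee, S. Sarkar, *Training neural networks to be locally adaptive*, arXiv:2611.22198.
- [Basu et al., 2022] S. Basu, A. S. Rawat, M. Zaheer, *Generalization properties of retrieval-based models*, arXiv:2210.02617.
- [Bottou & Vapnik, 1992] L. Bottou, V. Vapnik, *Local learning algorithms*, Neural Computation 4.
- [Cover & Hart, 1967] T. Cover, P. Hart, *Nearest neighbor pattern classification*, IEEE Transactions on Information Theory 13.
- [Greblicki et al., 1984] W. Greblicki, A. Krzyżak, M. Pawlak, *Distribution-free pointwise consistency of kernel regression estimate*, Annals of Statistics 12.
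- [Jenssen et al., 2018] M. Jenssen, F. Joos, W. Perkins, *On kissing numbers and spherical codes in high dimensions*, Advances in Mathematics 335. arXiv:1803.02702.
- [Kabatiansky & Levenshtein, 1978] G. A. Kabatiansky, V. I. Levenshtein, *Bounds for packings on the sphere and in space*, Problemy Peredachi Informatsii 14.
- [Landkof, 1972] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer.
- [Mattila, 1995] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press.
- [Motzkin & Straus, 1965] T. S. Motzkin, E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canadian Journal of Mathematics 17.
- [Stone, 1977] C. J. Stone, *Consistent nonparametric regression*, Annals of Statistics 5.
- [Vapnik & Bottou, 1993] V. Vapnik, L. Bottou, *Local algorithms for pattern recognition and dependencies estimation*, Neural Computation 5.
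- [Yudin, 1993] V. A. Yudin, *The minimum of potential energy of a system of point charges*, Discrete Mathematics and Applications 3.
- [Zakai & Ritov, 2009] A. Zakai, Y. Ritov, *Consistency and localizability*, Journal of Machine Learning Research 10.
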